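# One-Wayness, Pseudoentropy and Pseudorandomness of Random Local Functions Have the Same Threshold Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudoentropy characterizations, such as that of Hu and Vadhan (2025), turn hardness into computational randomness for strings of logarithmic length. We prove an equivalence for strings of polynomial length that are generated by random local constraints.

Fix any nonconstant Boolean predicate of constant arity and any $1<s<s'$. We show that if Goldreich's function on a random hypergraph is weakly one-way with $n^{s'}$ outputs, then with $n^s$ outputs it is indistinguishable from independent bits of the same bias. The advantage is inverse polynomial, of the best possible order. It becomes negligible when the hypergraph is conditioned on an explicit event of probability $1-o(1)$. Adversaries are polynomial-size circuits that receive the hypergraph as input. The previous reduction for general predicates loses a factor of about $(n/\varepsilon)^2$ in the number of outputs, where $\varepsilon$ is the advantage.

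The result extends to noisy constraints over fixed finite alphabets, for $1<s<t/2$, when each output is independent of any $t-1$ of its inputs. There the assumption is that no nonconstant feature of the hidden labels can be list-recovered.

Our main tool is a *Local Regularity Lemma* for exchangeable planted models. Either the labels of a few vertices can be tested efficiently, or every efficient statistic, averaged over polynomially smaller sub-instances, equals a combination of constant-size subgraph counts up to any desired inverse-polynomial error.

## 1 Introduction

### 1.1 Background on Hardness and Randomness

Many pseudorandom objects are built by showing that something hard to compute also looks random. For short strings this principle has an exact form.

**Theorem 1.1** ([VZ12, Zhe14, HV25], informally stated). *Let $(X,Y)$ be jointly distributed, where $Y$ has $O(\log n)$ bits. Then the following are equivalent:*

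1. *Given $X$, the pseudoentropy of $Y$ exceeds its entropy by at least $\Delta$.*
2. *Every efficient prediction of $Y$ from $X$ has divergence at least $\Delta$ from the truth.*

Vadhan and Zheng [VZ12] proved this for Shannon entropy. Hu and Vadhan [HV25] proved it for a general family of entropies, and used a regularity lemma to show that one simulator serves the whole family.

The length restriction cannot be dropped in general. The preimage of a one-way permutation is hard to find, yet it has no pseudoentropy given the image. An equivalence for long strings must therefore use some structure of the source.

We study the source introduced by Goldreich [Gol00]. Fix a predicate $P:\{0,1\}^k\to\{0,1\}$. Choose a hypergraph $G=(e_1,\dots,e_m)$ of independent random $k$-tuples of distinct elements of $[n]$, and let
$$F_G(y)=(P(y_{e_1}),\dots,P(y_{e_m})).$$
This *random local function* is a standard candidate both for a one-way function and for a pseudorandom generator of constant locality and polynomial stretch. The two conjectures are linked as follows.

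**Theorem 1.2** ([App13, TV25], informally stated). *A distinguisher with advantage $\varepsilon$ for $m$ outputs yields an inverter for roughly $m^3/\varepsilon^2$ outputs when $P$ has the form $y_1\oplus P'(y_2,\dots,y_k)$ [App13]. For arbitrary $P$, it yields an inverter for $\tilde O(mn^2/\varepsilon^2)$ outputs with success probability $\Omega(\varepsilon)$ [TV25].*

These reductions leave two gaps. First, they give no stretch unless the function is one-way with about $n^3$ outputs. Second, their loss grows with $1/\varepsilon$, so one-wayness at a fixed polynomial length never gives negligible advantage.

### 1.2 Our Contributions

We close the first gap, and we close the second on all but a vanishing fraction of hypergraphs.

"Efficient" means computable by polynomial-size circuits. The function is *weakly one-way at exponent $s$* if, for $m=\lceil n^s\rceil$ and uniform $Y$, every efficient algorithm given $(G,F_G(Y))$ finds a preimage with a probability whose $\limsup$ is below $1$.

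**Theorem 1.3.** *Let $P$ be a nonconstant predicate of constant arity, and let $t$ be the least positive degree at which $P$ has a nonzero Fourier coefficient. Let $1<s<s'$, and suppose that the function is weakly one-way at exponent $s'$. Put $m=\lceil n^s\rceil$, and let $B'$ consist of $m$ independent bits of mean $\mathbb E P$. Then:*

1. *The best advantage of an efficient distinguisher between $(G,F_G(Y))$ and $(G,B')$ is $\Theta(m^2/n^t)=n^{-\Omega(1)}$.*
2. *If $G$ is conditioned on being core-free (Definition 2.2), an event of probability $1-o(1)$, then every efficient distinguisher has negligible advantage.*

Our general results, Theorems 2.3 and 2.4, have the following features.

- **One threshold.** For every nonconstant predicate, weak one-wayness, pseudorandomness of the output and nearly full pseudoentropy of $O(\log n)$ input bits hold up to the same exponent $s>1$.
- **Long hardcore strings.** On core-free hypergraphs, $n^{\Omega(1)}$ input symbols are pseudorandom jointly with the whole output. The simulator outputs independent symbols, so it does not depend on the size of the distinguisher.
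- **Noise and larger alphabets.** In the range $1<s<t/2$, the equivalence holds for any fixed channel over finite alphabets, with hardness defined through list recovery. Examples are planted $k$-SAT and noisy $k$-XOR.

There are also limits. The reduction is nonuniform and increases the input length by a small power. The exponent of its running time depends on $s$, $s'$ and the advantage. It says nothing about linear stretch, or about adversaries whose advice depends on $G$. We do not give a polynomial-time sampler for the conditioned hypergraph with negligible error.

**Related work.** Bogdanov, Sabin and Vasudevan [BSV19] gave a reduction for noisy $k$-XOR, also with polynomial loss. Applebaum and Raykov [AR16] and Applebaum and Kachlon [AK19] obtain strong pseudorandomness from assumptions about all sufficiently expanding hypergraphs.

The closest techniques come from hardness amplification for planted problems. Hirahara and Shimizu [HS24] use random induced subgraphs to relate versions of planted clique. Nagda and Raghavendra [NR25] damp the high-degree part of a test by averaging, and deduce that low-degree tests are optimal for planted clique if strong detection is hard. Nagda and Wein [NW26] boost weak tests to strong ones in Gaussian models. We borrow the idea of damping by averaging. The new step is to remove the remaining low-order terms, which depend on the hidden labels, assuming only that *recovery* is hard.

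### 1.3 Local Regularity Lemma

**Theorem 1.4** (Local Regularity Lemma, informally stated). *Consider a model with independent hidden vertex labels and conditionally independent observations on tuples of bounded length. Let $f$ be an efficient test on $n$ vertices, let $N\ge2n$, and let $r$ be a constant. Then one of the following holds on instances with $N$ vertices:*

1. *An efficient algorithm tells apart two labelings of at most $r$ vertices, without reading the observations among those vertices.*
2. *The average of $f$ over all $n$-vertex sub-instances is within $O((n/N)^{(r+1)/2})$, in $L^2$, of a linear combination of counts of observable $r$-vertex patterns.*

As in [TTV09, HV25], a complicated object is replaced by a simple one. Here the object is the distinguisher, and the complexity of its replacement does not depend on its circuit size.

### 1.4 Example Application

The predicate $y_1\oplus y_2\oplus y_3\oplus y_4y_5$ of Mossel, Shpilka and Trevisan [MST06] has $t=3$. It can be inverted from $O(n^{1.5}\log n)$ outputs [FPV15], so Theorem 1.2 gives it no stretch. By Theorem 1.3, it is pseudorandom at every exponent in $(1,1.5)$ if and only if it is weakly one-way at every such exponent.

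## 2 Technical Overview

### 2.1 Notation

Logarithms are base two, and $x^{\underline a}=x(x-1)\cdots(x-a+1)$. We write $\|\cdot\|$ for the $L^2$ norm and $\approx^c$ for indistinguishability with negligible advantage. Circuits may be randomized. We ignore the exponentially small errors caused by sampling with fair coins.

**Planted constraint problems.** Fix finite alphabets $\Sigma,\Omega$ with $|\Sigma|\ge2$, a prior $\pi$ of full support on $\Sigma$, and a channel $W$ from $\Sigma^k$ to $\Omega$. Let $Q$ be the output distribution on input $\pi^k$. Fix $t\le k$ such that, on this input, the output is independent of every set of $t-1$ input coordinates.

An instance at exponent $s$ is generated as follows. Draw labels $Y\sim\pi^n$ and a hypergraph $G$ with $m=\lceil n^s\rceil$ edges as above. Draw $B_i\sim W(\cdot\mid Y_{e_i})$ independently. The instance is $X=(G,B)$.

**Definition 2.1.** The problem is *easy at exponent $s$* if there are a set $\emptyset\ne\Gamma\subsetneq\Sigma$ and an efficient algorithm that, given $X$, outputs a list containing $(1_\Gamma(Y_u))_{u\in[n]}$, with probability tending to $1$ along an infinite sequence of $n$. Otherwise it is *hard at exponent $s$*.

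**Definition 2.2.** Let $R$ be a set of *revealed* vertices. A *core* is a nonempty collection of edges, each of which has at least $t$ vertices that lie in $R$ or in another edge of the collection. A core is *small* if it has at most $\log n$ edges. We call $G$ *$\ell$-core-free* if it has no small core for $R=[\ell]$, and *core-free* if it is $0$-core-free.

**Exchangeable models.** The regularity lemma uses a more general setting. An *exchangeable model* consists of finite alphabets $\Sigma,\Omega$, a prior $\pi$ of full support, and channels $W_1,\dots,W_k$. On a finite vertex set, the labels $Y_u\sim\pi$ are independent. Given the labels, each tuple $e$ of between $1$ and $k$ distinct vertices receives an independent entry $X_e\sim W_{|e|}(\cdot\mid Y_e)$. We write $X_S$ for the entries on tuples inside $S$.

A *kernel of order $j$* is a real function of $(X_{[j]},Y_{[j]})$ that is invariant under permuting the vertices. It is *visible* if it depends only on $X_{[j]}$. For such a kernel $h$, let $h(S)$ be its value on a $j$-element set $S$, and let
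$$U_Vh=\binom{|V|}{j}^{-1}\sum_{S\subseteq V,\ |S|=j}h(S).$$

A *label test* of order $j$ on $N$ vertices is a circuit that reads only the entries of $X_{[N]}$ outside $X_{[j]}$ and has the following property. For some $\sigma,\sigma'\in\Sigma^j$, it accepts with probability at least $3/4$ given $Y_{[j]}=\sigma$, and at most $1/4$ given $Y_{[j]}=\sigma'$.

### 2.2 Formal Statement of Results

**Theorem 2.3.** *Let $1<s<s'$ and $\beta>0$ satisfy $4k\beta<s'-s$ and $s<(1-\beta)t/2$. Suppose that a planted constraint problem is hard at exponent $s'$. Let $0\le\ell\le n^\beta$, and generate an instance at exponent $s$ with $G$ conditioned on being $\ell$-core-free. Then*
$$(G,B,Y_{[\ell]})\approx^c(G,B',Z),$$
*where $B'\sim Q^m$ and $Z\sim\pi^\ell$ are independent of each other and of $G$.*

**Theorem 2.4.** *Fix a planted constraint problem and $1<s_0\le t/2$. If one of the following holds at every exponent $s\in(1,s_0)$, then all of them do.*

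1. *(Hardness) The problem is hard.*
2. *(Pseudoentropy) For every constant $a>0$ and $\ell=\lceil a\log n\rceil$, there is $Z\in\Sigma^\ell$, jointly distributed with $X$, with Shannon entropy $H(Z\mid X)\ge(1-o(1))\ell H(\pi)$, such that every efficient distinguisher has advantage $o(1)$ between $(X,Y_{[\ell]})$ and $(X,Z)$.*
3. *(Weak pseudorandomness) Every efficient distinguisher has advantage at most $1/2$ between $(G,B)$ and $(G,B')$, for all large $n$.*
4. *(Strong pseudorandomness) The conclusion of Theorem 2.3 holds for some $\beta>0$ and all $\ell\le n^\beta$.*

**Theorem 2.5** (Local Regularity Lemma). *For all $k,r\ge1$ there is a constant $C$ with the following property. Consider an exchangeable model and integers $N\ge2n\ge4r$. Let $f$ be a visible kernel of order $n$ that is the acceptance probability of a circuit of size $T$. Then at least one of the following holds:*

1. *There is a label test of order at most $r$ on $N$ vertices, of size at most $T(N|\Omega|)^C$.*
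2. *There is a visible kernel $v$ of order $r$ with*
$$\|U_{[N]}f-U_{[N]}v\|\le C(n/N)^{(r+1)/2}.$$

### 2.3 Proof Idea: Removing One Level at a Time

A hybrid argument turns a distinguisher into a predictor with a very small advantage. Amplifying that predictor on fresh constraints causes the losses in Theorem 1.2. We run it on heavily overlapping sub-instances instead.

Averaging over sub-instances shrinks the part of $f$ that involves $i$ vertices by a factor $(n/N)^{i/2}$. For $N=n^{1+\beta}$, only constantly many levels survive. These levels depend on the hidden labels, so we cannot simply compute and subtract them.

We remove them from the top down. Suppose that all levels above $j$ are small. A finite difference in $j$ vertices then estimates what remains, as a function of those vertices. If this function depends noticeably on their labels, we have a label test. Otherwise it is close to a visible function, which we can subtract before moving to level $j-1$.

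So if recovery is hard, only subgraph counts remain. On a core-free hypergraph, the outputs within any bounded set of vertices are exactly independent, and such counts have no advantage.

## 3 Preliminaries

### 3.1 The Hoeffding Decomposition

We recall the decomposition of [Hoe48] in its form for random graphs [JN91]. In an exchangeable model, let $\mathbb E_S$ denote conditional expectation given $(X_S,Y_S)$. The data on $S$ and on $S'$ are conditionally independent given the data on $S\cap S'$. Hence $\mathbb E_S\mathbb E_{S'}=\mathbb E_{S\cap S'}$.

For a function $g$ of the data on $[n]$, put
$$g^S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E_{S'}g.$$
Then $g=\sum_Sg^S$, and $\mathbb E_{S'}g^S=0$ unless $S\subseteq S'$. In particular, components on different sets are orthogonal. Write $g^{>j}=\sum_{|S|>j}g^S$ and $g^{\le j}=g-g^{>j}$. If $g$ is a sum of functions of at most $j$ vertices each, then $g^{>j}=0$.

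For a kernel $g$ of order $n$, define its *$i$-th level* to be the kernel $g_i=\binom ni g^{[i]}$ of order $i$. The variables $g_i(S)$ for different sets $S$ are orthogonal. For $|V|\ge n$, almost surely,
$$U_Vg=\sum_{i=0}^nU_Vg_i,\qquad \|U_Vg\|^2=\sum_{i=0}^n\frac{\|g_i\|^2}{\binom{|V|}{i}}.\tag{1}$$
Also $|g_i|\le(2n)^i\max|g|$. If $h$ has order $j\le n$, then $U_{[n]}h$ has the same levels as $h$, and its levels above $j$ vanish.

### 3.2 Cores

**Lemma 3.1.** *Fix a set $R$ and a collection $F$ of edges containing no core. Then the outputs on $F$ are independent with law $Q$, and are independent of $Y_R$.*

*Proof.* If $F$ is nonempty, some edge has at most $t-1$ vertices that are revealed or shared within $F$. Condition on the labels of all vertices except the remaining vertices of this edge, and on the other outputs in $F$. By the choice of $t$, the output on this edge still has law $Q$. Remove the edge and use induction. ∎

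In the *binomial version* of $(G,R)$, each $k$-tuple is an edge with probability $p=m/n^{\underline k}$ and each vertex is revealed with probability $\ell/n$, all independently.

**Lemma 3.2.** *Let $\beta>0$, $1<s<(1-\beta)t/2$ and $\ell\le n^\beta$. There is a constant $c>0$ such that, for large $n$ and $1\le b\le2\log n$, a core with $b$ edges exists with probability at most*
$$\left(2^km\left(\frac{2(kb+\ell)}{n}\right)^{t/2}\right)^b\le n^{-cb}.\tag{2}$$
*This holds both for $(G,[\ell])$ and for the binomial version.*

*Proof.* In both cases, the expected number of such cores is at most $m^b$ times the probability that $b$ independent uniform tuples form a core. Expose their $kb$ positions in order. Call a position *special* if its vertex is revealed or has appeared earlier. Given the past, a position is special with probability at most $2(kb+\ell)/n$.

In a core, at least $tb$ positions hold a revealed or shared vertex. At least half the occurrences of each such vertex are special, so at least $tb/2$ positions are special. A union bound over sets of positions gives the first expression. Its base is $O(n^{s-(1-\beta)t/2})$. ∎

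## 4 Local Regularity Lemma

In this section, implicit constants depend only on $k$ and $r$, and $N\ge2n\ge4r$.

### 4.1 Isolating the Low Levels

The following estimator is a higher-order form of the jackknife (cf. [ES81]).

**Lemma 4.1.** *Let $g$ be a kernel of order $n$ and let $0\le j\le r$. Define*
$$h=\sum_{i\le j}U_{[j]}g_i,\qquad \hat h=\sum_{I\subseteq[j]}(-1)^{|I|}\binom{N-|I|}{j}\,U_{[N]\setminus I}\,g.$$
*Then*
$$\|\hat h-h([j])\|^2\le17^j\binom Nj\sum_{i>j}\frac{i^j\|g_i\|^2}{\binom Ni}.$$

*Proof.* By (1), $U_Vg=U_Vh+\sum_{i>j}U_Vg_i$. The contribution of $h$ to $\hat h$ is
$$\sum_{|S|=j}h(S)\sum_{I\subseteq[j]\setminus S}(-1)^{|I|}=h([j]).$$

Now fix $i>j$, and put $d=i-j$ and
$$\lambda(x)=\binom xj\Big/\binom xi=\frac{i!}{j!\,(x-j)^{\underline d}}.$$
Let $|S|=i$ and $a=|[j]\setminus S|$. The coefficient of $g_i(S)$ in $\hat h$ is $\nabla^a\lambda(N)$, where $\nabla\lambda(x)=\lambda(x)-\lambda(x-1)$. Since $\nabla(1/x^{\underline d})=-d/x^{\underline{d+1}}$,
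$$|\nabla^a\lambda(N)|=\lambda(N)\,\frac{d(d+1)\cdots(d+a-1)}{(N-i)^{\underline a}}\le\lambda(N)\left(\frac{4i}{N}\right)^a.$$
Here we used $d+a\le i$ and $N-i-a\ge N/4$.

At most $\binom ja\binom Ni(i/N)^{j-a}$ sets $S$ have a given value of $a$. The squared coefficients at level $i$ therefore sum to at most
$$\lambda(N)^2\binom Ni\sum_{a=0}^j\binom ja\left(\frac iN\right)^{j-a}\left(\frac{4i}{N}\right)^{2a}\le\frac{\binom Nj^2}{\binom Ni}\left(\frac{17i}{N}\right)^j\le\frac{(17i)^j\binom Nj}{\binom Ni}.$$
The lemma follows by orthogonality. ∎

### 4.2 Proof of Theorem 2.5

Put $\delta=(n/N)^{(r+1)/2}$, and assume that the first alternative fails for a sufficiently large $C$. We construct visible kernels $v^{(r)},\dots,v^{(0)}$, where $v^{(j)}$ has order $j$. Their values will have magnitude $N^{O(1)}$ and $O(\log N)$ bits.

We maintain the following invariant for $j=r,r-1,\dots,-1$:
$$g=f-\sum_{j<i\le r}U_{[n]}v^{(i)}\quad\text{satisfies}\quad\sum_{i>j}\frac{(i+1)^r\|g_i\|^2}{\binom Ni}=O(\delta^2).\tag{3}$$

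For $j=r$ we have $g=f$. Then (3) follows from $\sum_i\|f_i\|^2/\binom ni\le1$, together with $\binom ni/\binom Ni\le(n/N)^i$ and $n/N\le1/2$.

Suppose that (3) holds for some $j\ge0$, and take $h,\hat h$ from Lemma 4.1. Then $|h|\le N^{O(1)}$ almost surely. Since $g$ is visible, $\hat h$ depends only on $X_{[N]}$. A circuit of size $T(N|\Omega|)^{O(1)}$ estimates $\hat h$ within $\delta$ with probability $0.99$. It does so by sampling subsets, running the circuit for $f$, and looking up the values of the $v^{(i)}$ in tables.

Call $(A,\sigma)$ *possible* if the event $\{X_{[j]}=A,\ Y_{[j]}=\sigma\}$ has positive probability. For possible pairs, define
$$\epsilon(A,\sigma)=\max\left\{\delta,\ \mathbb E\left[(\hat h-h(A,\sigma))^2\ \middle|\ X_{[j]}=A,\ Y_{[j]}=\sigma\right]^{1/2}\right\}.$$
By Lemma 4.1 and (3),
$$\|\epsilon\|^2=O\left(\binom Nj\delta^2\right).\tag{4}$$

For each $A$ of positive probability, let $\sigma_A$ minimize $\epsilon(A,\cdot)$. We claim that every possible pair satisfies
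$$|h(A,\sigma)-h(A,\sigma_A)|\le10\,\epsilon(A,\sigma).\tag{5}$$

Suppose that (5) fails. Consider the circuit that overwrites $X_{[j]}$ with $A$ and then estimates $\hat h$. Entries are independent given the labels. So, given $Y_{[j]}=\sigma$, the overwritten instance has the law of the original instance conditioned on $(A,\sigma)$. By Chebyshev's inequality, the estimate is then within $4\epsilon(A,\sigma)$ of $h(A,\sigma)$ with probability at least $8/9-0.01>3/4$.

Similarly, given $Y_{[j]}=\sigma_A$, the estimate is within $4\epsilon(A,\sigma_A)\le4\epsilon(A,\sigma)$ of $h(A,\sigma_A)$ with probability above $3/4$. The two intervals are more than $2\delta$ apart. Comparing the estimate with a threshold between them gives a label test, contrary to our assumption. This proves (5).

The function $A\mapsto h(A,\sigma_A)$, extended by zero, is therefore within $10\|\epsilon\|$ of $h$ in $L^2$. Average it over permutations of $[j]$. This cannot increase the distance, since $h$ and the measure are invariant. Round the values to precision $\delta$, and call the result $v^{(j)}$.

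Subtracting $U_{[n]}v^{(j)}$ from $g$ leaves all levels above $j$ unchanged. The new level $j$ is $(h-v^{(j)})_j$, whose squared norm is at most
$$\|h-v^{(j)}\|^2=O\left(\binom Nj\delta^2\right)$$
by (1) and (4). Thus (3) holds for $j-1$.

At $j=-1$, equations (1) and (3) give $\|U_{[N]}g\|=O(\delta)$. The second alternative holds with $v=\sum_{j\le r}U_{[r]}v^{(j)}$. ∎

### 4.3 Correlations with Efficient Tests

Let $\Pi$ be the orthogonal projection onto the space $\{U_{[n]}v:v\text{ is a visible kernel of order }r\}$.

**Corollary 4.2.** *In the setting of Theorem 2.5, let $r$ be even and suppose that the first alternative fails. Then every kernel $g$ of order $n$ satisfies*
$$|\mathbb E[fg]|=O\left(\|\Pi g\|+\|g^{>r/2}\|+(n/N)^{r/4}\|g\|\right).$$

*Proof.* Let $f'=f-U_{[n]}v$, with $v$ from Theorem 2.5. For $i\le r$ we have $\binom Ni/\binom ni\le(2N/n)^i$, so (1) gives
$$\|f'_i\|^2\Big/\binom ni=O\left((n/N)^{r+1-i}\right).$$
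Above level $r$, the kernels $f'$ and $f$ agree. Hence $\|f'^{\le r/2}\|=O((n/N)^{r/4})$ and $\|f'\|=O(1)$.

Put $g'=g-\Pi g$. Since $g'$ is orthogonal to $U_{[n]}v$,
$$\mathbb E[fg]=\mathbb E[f\,\Pi g]+\mathbb E[f'^{\le r/2}g']+\mathbb E[f'g'^{>r/2}].$$
Apply Cauchy–Schwarz, using $\|f\|\le1$, $\|g'\|\le\|g\|$ and $\|g'^{>r/2}\|\le\|g^{>r/2}\|+\|\Pi g\|$. ∎

## 5 Pseudoentropy and Pseudorandomness Characterizations

Fix the parameters of Theorem 2.3, and put $N=\lceil n^{1+\beta}\rceil$. For $\tau\in[0,1]$, let $W_\tau=\tau W+(1-\tau)Q$. Define an exchangeable model $\mathcal M_\tau$, depending on $n$, as follows.

- The entry on a vertex $u$ is $Y_u$ with probability $\ell/n$, and $\bot$ otherwise.
- The entry on a $k$-tuple $e$ is drawn from $W_\tau(\cdot\mid Y_e)$ with probability $p=m/n^{\underline k}$, and is $\bot$ otherwise.

All other entries are $\bot$. On $n$ vertices, the positions of the non-$\bot$ entries form the binomial version of $(G,R)$. Lemma 3.1 applies to every $W_\tau$.

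Let $\omega$ be the indicator that there is no small core, and let $c$ be as in Lemma 3.2.

### 5.1 From a Distinguisher to a Label Test

**Lemma 5.1.** *For every constant $j\ge1$, there is a sum $\omega_j$ of functions of at most $j$ vertices each such that $\|\omega-\omega_j\|^2=O(n^{-cj/k})$.*

*Proof.* Let $\omega(S)$ indicate that no small core lies inside $S$, and put
$$\mu(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\omega(S'),\qquad\omega_j=\sum_{|S|\le j}\mu(S).$$
Then $\omega=\sum_S\mu(S)$. Let $K$ be the set of vertices that belong to small cores. If $S$ has a vertex outside $K$, the terms of $\mu(S)$ cancel in pairs. Therefore $\omega_j=\omega$ when $|K|\le j$, and always $|\omega_j|\le(2|K|+1)^j$.

A union of cores is a core. If $|K|>J$, then adding small cores one at a time produces a core with more than $J/k$ and at most $J/k+\log n$ edges. By Lemma 3.2, $\Pr[|K|>J]=O(n^{-cJ/k})$ for every constant $J$.

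Splitting according to whether $|K|\le J$ now gives
$$\|\omega-\omega_j\|^2=O(n^{-cj/k})+O(n^{2j-cJ/k}).$$
Choose a sufficiently large constant $J$. ∎

**Lemma 5.2.** *Suppose that the conclusion of Theorem 2.3 fails. Then there is a constant $r$ such that, for infinitely many $n$, some $\mathcal M_\tau$ has a polynomial-size label test of order at most $r$ on $N$ vertices.*

*Proof.* Let $D$ be an efficient distinguisher with inverse-polynomial advantage for infinitely many $n$, and consider such an $n$.

Define a test on $n$-vertex instances of $\mathcal M_\tau$. It rejects unless there are exactly $m$ edges and $\ell$ revealed vertices. Otherwise it applies a uniformly random permutation taking $R$ to $[\ell]$, lists the edges in random order, and runs $D$. Its acceptance probability $f$ is a visible kernel. Put $\phi(\tau)=\mathbb E_\tau[f\omega]$.

The required counts are modes of two independent binomial distributions, so they occur with probability at least $1/((n+1)(n^k+1))$. Given the counts, $D$ sees a uniform list of $m$ distinct edges. Two equal edges form a core, so every $\ell$-core-free list consists of distinct edges. Thus $\omega=1$ with conditional probability $1-o(1)$, by Lemma 3.2.

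Given also $\omega=1$, the input of $D$ at $\tau=1$ and at $\tau=0$ has exactly the two laws in Theorem 2.3. Hence
$$|\phi(1)-\phi(0)|\ge n^{-a}$$
for some constant $a$.

Let $\eta=n^{-a}/(2m)$. A coupling gives $|\phi(1)-\phi(1-\eta)|\le m\eta$. By the mean value theorem, some $\tau\in(0,1-\eta)$ satisfies
$$|\phi'(\tau)|\ge n^{-a}/2.\tag{6}$$

Fix this $\tau$, and define the score
$$\psi=\sum_{e\in G}\frac{W(X_e\mid Y_e)-Q(X_e)}{W_\tau(X_e\mid Y_e)}.$$
For any function $F$ of the data, $\frac{d}{d\tau}\mathbb E_\tau F=\mathbb E_\tau[F\psi]$. Since $W_\tau\ge\eta Q$, we have $|\psi|\le n^{a'}$ for a constant $a'$ that does not depend on $r$.

Let $r>2k$ be an even constant, and consider the kernel $g=\omega\psi$. We bound the three terms in Corollary 4.2.

First, let $v$ be visible of order $r$. For large $n$, a set of $r$ vertices spans at most $r^k\le\log n$ edges. When $\omega=1$, these edges contain no core. By Lemma 3.1, $\mathbb E_\tau[\omega\,U_{[n]}v]$ is then constant in $\tau$. Differentiating gives $\mathbb E_\tau[g\,U_{[n]}v]=0$, so $\Pi g=0$.

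Second, let $j=r/2-k$. Then $\omega_j\psi$ is a sum of functions of at most $r/2$ vertices each. By Lemma 5.1,
$$\|g^{>r/2}\|\le\|(\omega-\omega_j)\psi\|=O(n^{a'-cj/(2k)}).$$

Third, $\|g\|\le n^{a'}$.

If there were no label test as in Theorem 2.5, Corollary 4.2 would give
$$|\phi'(\tau)|=|\mathbb E_\tau[fg]|=O\left(n^{a'-c(r/2-k)/(2k)}+n^{a'-\beta r/4}\right).$$
For a large enough constant $r$ and large $n$, this contradicts (6). ∎

### 5.2 From a Label Test to Recovery

**Lemma 5.3.** *If the conclusion of Lemma 5.2 holds, then the problem is easy at exponent $s'$.*

*Proof.* Let the test have order $j\le r$. Change $\sigma$ into $\sigma'$ one coordinate at a time. This gives a vertex $u_0\in[j]$, and fixed labels on $[j]\setminus\{u_0\}$, such that the acceptance probability $\theta(y)$ varies by at least $1/(2r)$ as the label $y$ of $u_0$ varies.

There is consequently a threshold $\theta^*$ that has values of $\theta$ on both sides and is at distance at least $1/(4r|\Sigma|)$ from all of them. Put $\Gamma=\{y:\theta(y)>\theta^*\}$. After passing to a subsequence, $\Gamma$ does not depend on $n$.

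Our algorithm receives an instance with $n'=\lceil n^{1+2\beta}\rceil$ vertices and $m'=\lceil n'^{s'}\rceil$ constraints. We call these vertices *real*.

**Anchors.** Reserve the first $\lceil\log n'\rceil$ real vertices. The algorithm tries all of their polynomially many labelings and outputs one candidate for each. We analyze the correct labeling. With probability $1-o(1)$, each label occurs at least $k$ times among the reserved vertices. We can then select distinct *anchors* $z(i,y)$ of label $y$, for all $i\in[k]$ and $y\in\Sigma$.

**Rounds.** For every unreserved real vertex $u$, run $L=\lceil\log^2n'\rceil$ rounds. Each round has its own batch of $\lfloor m'/L\rfloor$ constraints and its own set of $N-j$ unreserved real vertices other than $u$. This is possible because $LN=o(n')$.

A round constructs an instance of $\mathcal M_\tau$ on *virtual* vertices $[N]$. Identify $u_0$ with $u$, and identify $[N]\setminus[j]$ with the real vertices of the round. Reveal each vertex of $[N]\setminus[j]$ with probability $\ell/n$, and replace the label of each revealed vertex by a fresh sample from $\pi$. Give the vertices of $[j]\setminus\{u_0\}$ their fixed labels.

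Call these last two kinds of vertices *known*. With probability $1-o(1)$ there are at most $3n^{2\beta}$ of them.

**Simulating the edges.** Map each virtual $k$-tuple $e$ to a real tuple $\iota(e)$. A known vertex of label $y$ in position $i$ is sent to $z(i,y)$, and every other vertex is sent to its real counterpart. Then $\iota(e)$ has distinct entries and the same labels as $e$. Each real tuple has at most $(3n^{2\beta})^k$ preimages.

Take a Poisson number of constraints from the batch, with mean half the batch size. The batch suffices with probability $1-o(1)$. Up to this error, the numbers of occurrences of the real tuples are independent Poisson variables with a common mean
$$\Lambda\ge\frac{n'^{\,s'-k}}{4L}\ge n^{s'-k-2k\beta}.$$

Let $p^*=-\ln(1-p)=O(n^{s-k})$. Assign each occurrence to at most one of its preimages, choosing each preimage with probability $p^*/\Lambda$. This is possible because
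$$(3n^{2\beta})^k\,p^*/\Lambda=O(n^{4k\beta+s-s'})=o(1).$$

Each virtual tuple now receives at least one constraint with probability $p$, independently of the others. If it does, keep the first output, and replace it by a sample from $Q$ with probability $1-\tau$. Finally, run the label test on the virtual instance.

**Analysis.** Given the reserved labels and $Y_u$, the rounds for $u$ are independent, and each accepts with probability $\theta(Y_u)\pm o(1)$. Compare the fraction of accepting rounds with $\theta^*$. By Hoeffding's inequality, this determines $1_\Gamma(Y_u)$ except with probability $e^{-\Omega(L)}$. A union bound over $u$ completes the proof. ∎

### 5.3 Completing the Proofs

*Proof of Theorem 2.3.* Combine Lemmas 5.2 and 5.3. ∎

*Proof of Theorem 2.4.* Item 1 implies Item 4 by Theorem 2.3, applied with $s<s'<s_0$ and a small enough $\beta$. By Lemma 3.2, removing the conditioning changes any advantage by $o(1)$. So Item 4 implies Item 3, and also Item 2 with an independent $Z\sim\pi^\ell$.

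Now suppose that Item 1 fails at some $s\in(1,s_0)$. Fix the coins of the algorithm, and let $n^b$ bound the size of its list. We work along a sequence of $n$ on which it succeeds with probability $1-o(1)$.

*Item 2 fails.* Let $Z$ be indistinguishable from $Y_{[\ell]}$ given $X$, with advantage $o(1)$. One can efficiently test whether $1_\Gamma(Z)$ is a prefix of a listed vector, so this holds with probability $1-o(1)$. Hence
$$H(1_\Gamma(Z)\mid X)\le1+b\log n+o(\ell).$$
Testing a random coordinate shows that the average marginal of $Z$ tends to $\pi$. Let $h_\Gamma=H(1_\Gamma(Y_1))>0$. By subadditivity and concavity of conditional entropy,
$$H(Z\mid1_\Gamma(Z))\le\ell\,(H(\pi)-h_\Gamma+o(1)).$$
The sum of these two bounds is an upper bound on $H(Z\mid X)$. It contradicts Item 2 when $a>b/h_\Gamma$.

*Item 3 fails.* At any exponent in $(s,s_0)$, there are two disjoint batches of $\lceil n^s\rceil$ constraints for large $n$. Run the algorithm on the first batch. Run it on the second batch after a random permutation of the vertices, and undo the permutation on its list. Accept if the two lists share a vector of Hamming weight in $[\gamma n,(1-\gamma)n]$, where $\gamma=\frac12\min_y\pi(y)$.

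This test accepts $(G,B)$ with probability $1-o(1)$. On $(G,B')$, the permutation is independent of both inputs given to the algorithm. The acceptance probability is therefore at most $n^{2b}/\binom{n}{\lceil\gamma n\rceil}=o(1)$. ∎

*Proof of Theorem 1.3.* Take $\pi$ uniform on $\{0,1\}$, and let $W$ be the channel that computes $P$. Its output is independent of any $t-1$ inputs. The only nonconstant features of a bit are the bit and its complement. Since candidate preimages can be checked, weak one-wayness implies hardness at exponent $s'$.

Feldman, Perkins and Vempala [FPV15] give a polynomial-time algorithm that recovers $Y$, up to complementation, with probability $1-o(1)$ from $O(n^{\max\{1,t/2\}}\log n)$ outputs. Hardness at $s'>1$ thus forces $s'\le t/2$. Theorem 2.3 with $\ell=0$, together with Lemma 3.2, now gives Item 2.

When $\ell=0$, every core has at least two edges. Summing (2) over $2\le b\le\log n$ shows that $G$ has a small core with probability $O(m^2/n^t)$. This gives the upper bound in Item 1.

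For the lower bound, choose $\alpha\subseteq[k]$ of size $t$ with $\hat P(\alpha)\ne0$. For each pair of edges, consider the event that they agree in the positions of $\alpha$ and share no other vertex. These events are pairwise independent and have probability $(1+o(1))n^{-t}$ each. So at least one occurs with probability $\Omega(m^2/n^t)$.

The distinguisher finds the first such pair, if there is one, and accepts if both outputs are $1$. Given that the pair exists, its advantage is the positive constant $\operatorname{Var}(\mathbb E[P(y)\mid y_\alpha])$. ∎

Finally, we check that the three thresholds of Section 1.2 coincide for predicates. The two attacks in the proof of Theorem 2.4 work at every exponent above $1$. So weak one-wayness, pseudoentropy or weak pseudorandomness at an exponent $s'$ each implies hardness throughout $(1,s')$. By [FPV15], this forces $s'\le t/2$, and Theorem 2.4 applies with $s_0=s'$.

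Weak pseudorandomness in turn implies weak one-wayness at the same exponent, because $B'$ lies in the range of $F_G$ with probability at most $2^n(\max_bQ(b))^m=o(1)$.

## References

- [AK19] B. Applebaum and E. Kachlon. Sampling graphs without forbidden subgraphs and unbalanced expanders with negligible error. FOCS 2019.
- [App13] B. Applebaum. Pseudorandom generators with long stretch and low locality from random local one-way functions. *SIAM J. Comput.* 42(5), 2013.
- [AR16] B. Applebaum and P. Raykov. Fast pseudorandom functions based on expander graphs. TCC 2016.
- [BSV19] A. Bogdanov, M. Sabin and P. N. Vasudevan. XOR codes and sparse learning parity with noise. SODA 2019.
- [ES81] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9(3), 1981.
- [FPV15] V. Feldman, W. Perkins and S. Vempala. Subsampled power iteration: a unified algorithm for block models and planted CSP's. NIPS 2015.
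- [Gol00] O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.
- [Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19(3), 1948.
- [HS24] S. Hirahara and N. Shimizu. Planted clique conjectures are equivalent. STOC 2024.
- [HV25] L. Hu and S. Vadhan. Generalized and unified equivalences between hardness and pseudoentropy. arXiv:2507.05972, 2025.
- [JN91] S. Janson and K. Nowicki. The asymptotic distributions of generalized U-statistics with applications to random graphs. *Probab. Theory Related Fields* 90, 1991.
- [MST06] E. Mossel, A. Shpilka and L. Trevisan. On ε-biased generators in NC⁰. *Random Structures & Algorithms* 29(1), 2006.
- [NR25] A. Nagda and P. Raghavendra. On optimal distinguishers for planted clique. FOCS 2025.
- [NW26] A. Nagda and A. S. Wein. From weak to strong testing in Gaussian models. arXiv:2609.36050, 2026.
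- [TTV09] L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
- [TV25] K. Z. Tan and P. N. Vasudevan. Improved search-to-decision reduction for random local functions. Preprint, 2025.
- [VZ12] S. Vadhan and C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. STOC 2012.
- [Zhe14] J. Zheng. *A Uniform Min-Max Theorem and Characterizations of Computational Randomness.* PhD thesis, Harvard University, 2014.
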